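# Evaluating the $L_p$-error of adaptive regression estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to logarithmic factors and for every $1\le p<\infty$, how accurately the realized $L_p$-error of an adaptive estimator can be recovered from the data on a Hölder class of regularity $s>1/4$. The optimal accuracy is always polynomially better than the minimax rate of estimation. This holds although, unless $p$ is an even integer, the $L_p$-norm of the function itself cannot be estimated with any polynomial gain. The accuracy is attained by a projection estimator with a suitably selected resolution level. The whole distribution of its pointwise error can be recovered at the rate $N^{-2s/(4s+1)}$. On Sobolev classes, in contrast, no almost minimax estimator admits a polynomial gain when $p$ is not an even integer.

**Key-words:** adaptive estimation, loss estimation, confidence balls, nonsmooth functionals

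## 1 Introduction

An unknown function $f$ is observed in the white noise version of the regression model,
$$dY(x)=f(x)\,dx+N^{-1/2}dW(x),\qquad 0\le x\le1 .$$
For an estimate $\hat f_N$ and $1\le p<\infty$, let $m_N=\|\hat f_N-f\|_p$ be its realized error.

Juditsky and Lepski [10] asked for an estimate which adapts to the unknown smoothness, together with a statistic $\hat m_N$ which is close to its error. They posed the question for a general norm and answered it for $p=2$. If $f$ has regularity at least $s$, they recover $m_N$ with accuracy $N^{-2s/(4s+1)}$, much better than the minimax rate $N^{-s/(2s+1)}$. No such gain is possible in the uniform norm (cf. Low [15]). Two questions remain:

1. Is a polynomial gain possible for a nonsmooth loss, such as the $L_1$-norm?
2. What is the best accuracy for each $p$?

Known results suggest a negative answer to the first question. Sample splitting reduces the problem to the estimation of an $L_p$-norm. Lepski, Nemirovski and Spokoiny [14] showed that, unless $p$ is an even integer, this norm can be estimated on a Hölder class only logarithmically faster than the function (see also [7]).

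We show that the answer is nevertheless positive. Put
$$\Lambda=\max_{\kappa\in\mathcal K}\Big[2\kappa+\Big(1-\frac\kappa p\Big)\frac{\kappa+4s+1}{s}\Big],\qquad \mathcal K=\{p\}\cup\big(\{0,\,4s+2,\,2(4s+2),\dots\}\cap[0,p]\big),\tag{1}$$
$$\rho_N=N^{-(s+1/\Lambda)/(2s+1)} .$$
On a Hölder class with $s>1/4$, the optimal accuracy is $\rho_N$ up to logarithmic factors, which we do not determine. The optimum is taken jointly over the adaptive estimate and the statistic $\hat m_N$.

Always $\Lambda\ge\max(4+1/s,\,2p)$, with equality if $s\ge1$ or $p\le4s+2$. In that case
$$\rho_N=\max\Big\{N^{-\frac{2s}{4s+1}},\ N^{-\frac{s+1/(2p)}{2s+1}}\Big\}.\tag{2}$$
Thus the $L_1$-error can be evaluated as accurately as the $L_2$-error, and the parity of $p$ plays no role.

The barrier of [14] is avoided because the noise of the estimator smooths the loss. After averaging over $x$, the function $|t|^p$ of the bias is replaced by an entire function. We expand this function in the multiscale components of the bias and keep a different degree at each scale. The resolution level is selected so that the data certify that the remainder is small.

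Honest $L_2$-balls were studied further in [2, 17]. Carpentier [6] treats honest $L_p$-balls over Besov-type classes, and Cai, Low and Ma [5] treat bands which may miss a small part of the function. These works control the order of a radius or width, whereas we recover the error with a small additive remainder. For loss estimation in sparse regression see [4].

We use several existing tools. Hermite estimates of moments and moment-matching priors come from [3, 14], and the latter are applied to tolerant testing in [11]. Scale-dependent truncation of polynomial statistics appears in [12, 16]. Our selection rule is of the type introduced in [13].

Section 2 fixes the notation and Section 3 gives the lower bounds. Section 4 presents the estimator and its confidence ball, and Section 5 treats the distribution of the error. The proofs are in Section 6.

## 2 Projection estimators

### 2.1 Decomposition of Hölder classes

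Let $\mathcal H(s,L)$ be the set of $f$ with $|f^{(l)}(x)-f^{(l)}(y)|\le L|x-y|^{s-l}$, where $l=\lceil s\rceil-1$. We fix $s$, $L$, $p$ and $s_{\max}\ge s$. Constants $C,c>0$ may depend on these four numbers, and $N$ is assumed large. We write $a\preceq b$ for $a\le C(\log N)^Cb$, and put
$$\lambda=\sqrt{\log N},\qquad n=N^{1/(2s+1)},\qquad G=n^{1/\Lambda},\qquad \nu_j=\sqrt{2^j/N}.$$
Then $\rho_N=n^{-s}/G$.

Let $r=\lceil s_{\max}\rceil$. Let $\Pi_j$ be the orthogonal projection onto the functions which are polynomials of degree less than $r$ on each of the $2^j$ dyadic cells of level $j$. Its kernel satisfies $2^j\le\Pi_j(x,x)\le r^22^j$. Put $d_j=(\Pi_{j+1}-\Pi_j)f$. By Taylor's formula,
$$\|d_j\|_\infty\le C_0L'2^{-js'}\qquad\text{for } f\in\mathcal H(s',L'),\quad s'\le s_{\max}.\tag{3}$$

### 2.2 Empirical components

Let $\hat f_j(x)=\int\Pi_j(x,y)\,dY(y)$, and write $y_j=\hat f_{j+1}-\hat f_j=d_j+\zeta_j$. The Gaussian processes $\zeta_j$ are independent. The restrictions of $\zeta_j$ to different cells of level $j$ are also independent, and $v_j^2(x):=E\zeta_j^2(x)\le2r^2\nu_j^2$.

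Let $H_k(y;v)=v^k\mathrm{He}_k(y/v)$, where $\mathrm{He}_k$ is the monic Hermite polynomial. For a standard normal $Z$,
$$EH_k(d+vZ;v)=d^k,\qquad EH_k^2(d+vZ;v)=\sum_{l}\binom kl^2l!\,v^{2l}d^{2k-2l}\le(d^2+kv^2)^k.\tag{4}$$
Hence $\hat\mu_{jK}=\int H_K(y_j(x);v_j(x))\,dx$ is an unbiased estimate of $\mu_{jK}=\int d_j^K$.

## 3 Lower bounds for the evaluation of the error

Put $\psi_N(L')=(L')^{1/(2s+1)}N^{-s/(2s+1)}+N^{-1/2}$. We consider all estimates which adapt, up to logarithms, to the radius of the class.

**Assumption 1.** For some $B_0$ and all $0\le L'\le L$,
$$\sup_{f\in\mathcal H(s,L')}E_fm_N\le(\log N)^{B_0}\psi_N(L').$$

Near-minimaxity on $\mathcal H(s,L)$ alone would not suffice. For $p=1$, add $C(\log N/N)^{s/(2s+1)}$ to a projection estimate. The error then has constant sign with high probability, so $m_N$ is known to within $O_P(N^{-1/2})$.

**Theorem 1.** *Let $s>0$ and $1\le p<\infty$. For every $B_0$ there are $B_1$ and $\Delta_N\ge\rho_N(\log N)^{-B_1}$ with the following properties.*

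*(i) If $\hat f_N$ satisfies Assumption 1, then every $\hat m_N$ satisfies*
$$\liminf_{N\to\infty}\ \sup_{f\in\mathcal H(s,L)}P_f\big(|\hat m_N-m_N|\ge\Delta_N/3\big)\ge1/2 .$$

*(ii) There is $L'_N\le L$ with $(\log N)^{B_0}\psi_N(L_N')=o(\Delta_N)$ for which the following holds. Every $L_p$-ball with coverage $1-\alpha$ on $\mathcal H(s,L)$ has radius at least $\Delta_N/3$, with probability at least $1-2\alpha-o(1)$, at some $f\in\mathcal H(s,L'_N)$.*

On the Sobolev classes considered in [10], no choice of estimator removes the logarithmic barrier.

**Theorem 2.** *Let $\mathcal F$ be a ball of $W_2^s$ centered at zero, $s>0$, and let $p$ not be an even integer. Suppose that $\sup_{\mathcal F}E_fm_N\le(\log N)^{B_0}N^{-s/(2s+1)}$. Then for some $B_1$ and every $\hat m_N$,*
$$\liminf_{N\to\infty}\ \sup_{f\in\mathcal F}P_f\big(|\hat m_N-m_N|\ge N^{-s/(2s+1)}(\log N)^{-B_1}\big)\ge1/2 .$$

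## 4 Adaptive estimator with a confidence ball

From now on $s>1/4$. We can therefore fix $0<s_1<s$ with
$$c_1:=1+\frac1{2s}-\frac3{4s_1}>0 .$$
The constants $C_1\ge2$, $C_2$ and the integer $i_0\ge2$ are taken large enough, in this order.

**Algorithm 1.** Let $j_0,j_1,j_2,j^*$ be the least integers such that, respectively,
$$2^{j}\ge(\log N)^p,\qquad \nu_j\ge\rho_N,\qquad C_0L2^{-js}\le2^{-si_0}\nu_j,\qquad 2^j\ge N^{2/(4s+1)} .$$
Put
$$a_{Jj}=\nu_J2^{-s(j-J+i_0)},\qquad t_{jK}=2^{-j/2}\big(C_2\lambda^2\nu_j/\sqrt K\big)^K .$$

1. Accept the level $J$ if, for all $J\le j\le j^*$ and all even $K$ with $2\le K\le\lambda^2$,
$$\|y_j\|_p\le C_1\nu_j,\qquad\|y_j\|_\infty\le C_1\lambda\nu_j,\qquad\hat\mu_{jK}\le a_{Jj}^K+t_{jK}.\tag{5}$$
Let $\hat J$ be the least accepted level in $[j_0,j_2]$, or $j_2$ if there is none. Set $\hat f_N=\hat f_{\hat J}$.

2. For $J\in[j_1,j_2]$, put $\epsilon=\rho_N/\nu_J$ and index the levels $J\le j\le j^*$ by $i=j-J+i_0$. Let $K_i$ be the least even integer $K\ge2$ with $2^{-s_1iK}\le\epsilon$. For a multi-index $\mathbf k=(k_i)$ write $|\mathbf k|=\sum k_i$ and $[\mathbf k]=\sum k_i/K_i$.

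   Let $g_x$ be the centered normal density with variance $2^{-J}\Pi_J(x,x)$, and expand $g_x(z-t)=\sum_kc_k(x,z)t^k$. Compute
$$\hat q_J(z)=\sum_{[\mathbf k]<1}\frac{|\mathbf k|!}{\mathbf k!}\int_0^1c_{|\mathbf k|}(x,z)\prod_i\frac{H_{k_i}(y_j(x);v_j(x))}{\nu_J^{k_i}}\,dx .\tag{6}$$
Replace $\hat q_J$ by $0$ if $\|\hat q_J\|_*>N$, where $\|q\|_*=\int(1+|z|^p)|q(z)|\,dz$.

3. With $\tilde J=\max(\hat J,j_1)$, set
$$\hat m_N=\nu_{\tilde J}\Big(\int|z|^p\,\hat q_{\tilde J}(z)\,dz\Big)_+^{1/p}.$$

**Theorem 3.** *Let $s>1/4$ and $1\le p<\infty$. For all $s\le s'\le s_{\max}$, $L'\le L$ and $f\in\mathcal H(s',L')$,*
$$[E_fm_N^2]^{1/2}\le C(L')^{1/(2s'+1)}N^{-s'/(2s'+1)}+C\sqrt{(\log N)^p/N},\tag{7}$$
$$[E_f(\hat m_N-m_N)^2]^{1/2}\le\bar\rho_N:=C(\log N)^C\rho_N .\tag{8}$$

So $\hat f_N$ is adaptive in order and satisfies Assumption 1. By Theorem 1, the exponent in (8) cannot be improved. The Chebyshev inequality gives a confidence ball.

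**Corollary 1.** *Let $\tau_N=\hat m_N+\bar\rho_N/\sqrt\alpha$. On every class in Theorem 3,*
$$P_f(\|\hat f_N-f\|_p\le\tau_N)\ge1-\alpha,\qquad[E_f(\tau_N-m_N)^2]^{1/2}\le(1+\alpha^{-1/2})\bar\rho_N .$$

In particular, the radius is asymptotically equal to the realized error whenever that error is of larger order than $\bar\rho_N$.

**Remark.** The hypothesis $f=0$ can always be tested at the rate (2), up to logarithms (cf. [8]). Indeed, levelwise chi-square and maximum tests, together with (3), certify that $\|d_j\|_2^2\preceq2^{j/2}/N$ and $\|d_j\|_\infty\preceq\min(\nu_j,2^{-js})$. Interpolation between these bounds gives (2).

When the maximum in (1) is attained only at an interior point, evaluation of the error and honest adaptation are therefore polynomially harder than detection. For example, for $s=1/2$ and $p=6$ we have $\rho_N=N^{-11/38}$, whereas (2) is $N^{-7/24}$.

## 5 Distribution of the error

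The function $\hat q_J$ estimates the density of the normalized error at a uniformly chosen point. It therefore evaluates all Lipschitz losses at once. Let $\mathcal W$ be the set of 1-Lipschitz functions $w:\mathbf R\to\mathbf R$ with $w(0)=0$.

**Theorem 4.** *Let $s>1/4$, and run Algorithm 1 with $p=1$. Uniformly over the classes in Theorem 3,*
$$\Big[E_f\sup_{w\in\mathcal W}\Big(\int w(\nu_{\tilde J}z)\,\hat q_{\tilde J}(z)\,dz-\int_0^1w\big(f(x)-\hat f_N(x)\big)dx\Big)^2\Big]^{1/2}\preceq N^{-2s/(4s+1)} .$$

Thus the rate obtained in [10] for the root mean square of the error holds, up to logarithms, for its entire distribution in the Kantorovich metric. The choice $w(t)=|t|$ and Theorem 1 show that the exponent is optimal.

## 6 Proof of Theorems

### 6.1 Proof of Theorem 1

We use a standard bound. Let $\pi_0,\pi_1$ be symmetric laws of $\theta\in[-1,1]$, let $\delta_k$ be the difference of their $k$-th moments, and let $\beta\le C$. The two laws of $\beta\theta+Z$ satisfy
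$$\chi^2\le C\sum_{k\ge1}\beta^{2k}\delta_k^2/k! .\tag{9}$$
To see this, note that by symmetry both densities relative to $N(0,1)$ are at least $e^{-\beta^2/2}$, and expand their difference in Hermite polynomials.

**The functions.** Let $\kappa$ attain the maximum in (1). Put $\eta=1-\kappa/p$ and $M=\lfloor nG^{\eta/s}\rfloor$, and consider
$$f(x)=LM^{-s}\sum_{l=0}^{M-1}\theta_l\,\varphi(Mx-l).$$
Here $\varphi\ne0$ is smooth, supported in $(0,1)$, and so small that $f\in\mathcal H(s,L\max|\theta_l|)$. The data reduce to independent variables $\beta\theta_l+Z_l$ with $\beta\asymp G^{-\eta(2s+1)/(2s)}$. We draw the $\theta_l$ independently from $\pi_0$ or from $\pi_1$.

**The priors when $0<\kappa<p$.** The number $k=\kappa/(2s+1)$ is an even integer. Let $\ell=(\log N)^B$ with $B$ large, and put
$$a=(G\ell)^{-(2s+1)},\qquad\omega=ca^k=c(G\ell)^{-\kappa}.$$
Take $k/2+1$ equidistant nodes $t_i$ spanning $[0,a^2]$. Lagrange interpolation gives weights $w_i$ with $\sum|w_i|\le Ca^{-k}$ such that $Q(1)=\sum w_iQ(t_i)$ for every polynomial $Q$ of degree at most $k/2$. Give $\theta$ a random sign, and let $\theta^2$ have the laws
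$$\omega\sum w_i^+\delta_{t_i}+\omega_0\delta_0\quad\text{under }\pi_0,\qquad\omega\delta_1+\omega\sum w_i^-\delta_{t_i}+\omega_0\delta_0\quad\text{under }\pi_1 ,$$
where $\delta_t$ now denotes a point mass. Here $\omega_0=1-\omega\sum w_i^+$, which is nonnegative for small $c$.

The moments of $\theta$ agree up to order $k+1$, and the higher ones differ by at most $C\omega$. By (9) and (1),
$$M\chi^2\le CM\omega^2\beta^{2k+4}\le CnG^{-\Lambda}\ell^{-2\kappa}\to0 .$$

**The priors when $\kappa\in\{0,p\}$.** Put $a=0$ and $\omega=G^{-\kappa}/\log N$. Let $\theta=0$ under $\pi_0$. Under $\pi_1$, let $\theta$ be a random sign with probability $\omega$, and zero otherwise. Again $M\chi^2\le CM\omega^2\beta^4\to0$.

**Conclusion.** In both cases the total variation distance between the two laws of the data tends to zero. Since $M\omega\to\infty$, with $\pi_1$-probability tending to one
$$\|f\|_p\ge\Delta_N:=cM^{-s}\omega^{1/p}.$$
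In the first case $\Delta_N\asymp\rho_N\ell^{-\kappa/p}$, and in the second $\Delta_N\asymp\rho_N(\log N)^{-1/p}$.

Under $\pi_0$ we have $f\in\mathcal H(s,L_N')$ with $L'_N=La$. In the first case $\|f\|_p+\psi_N(L'_N)\le C\rho_N/\ell$, and in the second this sum equals $N^{-1/2}$. For large $B$, the sum multiplied by $(\log N)^{B_0}$ is therefore $o(\Delta_N)$.

Under Assumption 1, both $m_N$ and $\|\hat f_N\|_p$ are $o_P(\Delta_N)$ under $\pi_0$. The second of these is a statistic, so it is also $o_P(\Delta_N)$ under $\pi_1$. Hence $m_N\ge(1-o_P(1))\Delta_N$ under $\pi_1$. The event $\{\hat m_N\le\Delta_N/2\}$ has asymptotically the same probability under both priors, which proves (i).

Similarly, under $\pi_0$ an honest ball contains, with probability at least $1-2\alpha-o(1)$, both a function of norm $o(\Delta_N)$ and a function of norm at least $\Delta_N$. This proves (ii). ∎

### 6.2 Proof of Theorem 2

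Let $K=\lceil\log N\rceil$. By Bernstein's theorem [1], the error of best uniform approximation of $|t|^p$ on $[-1,1]$ by polynomials of degree $K$ is at least $cK^{-p}$. By duality, there are symmetric laws $\alpha_0,\alpha_1$ on $[-1,1]$ with the same first $K$ moments and $\int|t|^pd(\alpha_1-\alpha_0)\ge cK^{-p}$.

Let $\ell=(\log N)^B$ and put
$$M=\lfloor n\ell^2\rfloor,\qquad\omega=\ell^{-2-4s},\qquad a=\lambda^{-1}\sqrt{M/N}\asymp n^{-s}\ell/\lambda .$$
Take $f=a\sum\theta_l\varphi(M\cdot-l)$ with a bump $|\varphi|\le1$, where the $\theta_l$ are independent with law $\pi_i=(1-\omega)\delta_0+\omega\alpha_i$. The data reduce to $X_l=\beta\theta_l+Z_l$ with $\beta\le1/\lambda$. By (9), the total variation distance between the two laws of the data tends to zero.

We have $\|f\|^2_{W_2^s}\le Ca^2M^{2s-1}\sum\theta_l^2$, directly for integer $s$ and by interpolation otherwise. Hence $f\in\mathcal F$ with probability tending to one. By the Chebyshev inequality, under $\pi_i$,
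$$\|f\|_p^p=V_i+o_P(\Gamma),\qquad V_1-V_0\ge\Gamma:=ca^p\omega K^{-p},$$
where $V_0,V_1$ are deterministic.

Put $g=\hat f_N/a$. We have $\|f\|_p=O_P(a\omega^{1/p})$. Together with the risk assumption, this shows that for large $B$ the event
$$\mathcal E=\{\|g\|_p\le K^{-p-1},\ \max_l|X_l|\le2\lambda\}$$
has probability tending to one. On the $l$-th cell,
$$\big||\hat f_N-f|^p-|\hat f_N|^p-|f|^p\big|\le Ca^p(|g|+|g|^p)\,1_{\theta_l\ne0}.$$
On $\mathcal E$, the posterior probability that $\theta_l\neq0$ is at most $\omega e^{\beta|X_l|}/(1-\omega)\le C\omega$. So the integral of the right-hand side has conditional mean at most $Ca^p\omega K^{-p-1}=o(\Gamma)$. It follows that
$$m_N^p-\|\hat f_N\|_p^p=V_i+o_P(\Gamma)\quad\text{under }\pi_i.$$

Also $m_N\le a$ with probability tending to one. Whenever $|\hat m_N-m_N|\le c'\Gamma a^{1-p}$ with $c'$ small, the statistic $\hat m_N^p-\|\hat f_N\|_p^p$ therefore identifies $i$, outside an event of vanishing probability. This must fail with probability at least $1/2-o(1)$ under one of the priors. Finally, $\Gamma a^{1-p}$ is $n^{-s}$ times a power of $\log N$, up to constants. ∎

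### 6.3 Technical lemmas

Let $\bar p=\max(p,2)$. For $g$ in the range of $\Pi_{j+1}$ we have $\|g\|_p\le C2^{j(1/2-1/\bar p)}\|g\|_2$. Hence, for any fixed $g_0$,
$$\|g_0+\zeta_j\|_p\ \text{ and }\ \|g_0+\hat f_j\|_p\ \text{ are }\ C\nu_j2^{-j/\bar p}\text{-Lipschitz}\tag{10}$$
as functions of the underlying standard Gaussian vector.

**Lemma 1.** *There is an event $\Omega$ with $P_f(\Omega^c)\le N^{-9}$ on which, for all $j_0\le j\le j^*$:*

*(a) $\|\zeta_j\|_p\le C_1\nu_j/2$ and $\|\zeta_j\|_\infty\le C_1\lambda\nu_j/2$;*

*(b) if $\|d_j\|_\infty\le2C_1\lambda\nu_j$, then $|\hat\mu_{jK}-\mu_{jK}|\le t_{jK}$ for all $1\le K\le\lambda^2$.*

**Proof:** The first bound in (a) follows from $E\|\zeta_j\|_p\le C\nu_j$, from (10) and from Gaussian concentration, since $\lambda2^{-j/\bar p}\le1$. The second is a union bound over the coefficients of $\zeta_j$.

For (b), let $X=\hat\mu_{jK}-\mu_{jK}$. Independence of the cells and (4) give $EX^2\le2^{-j}(C\lambda\nu_j)^{2K}$. A Gaussian polynomial of degree $K$ satisfies $(E|X|^q)^{1/q}\le q^{K/2}(EX^2)^{1/2}$ for $q\ge2$ [9, Ch. 5]. With $q=2\lambda^2/K$, the Markov inequality gives
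$$P\big(|X|>e^{5K}q^{K/2}(EX^2)^{1/2}\big)\le N^{-10}.$$
The threshold is at most $t_{jK}$ for large $C_2$. A union bound completes the proof. ∎

The next lemma is the source of the exponent (1).

**Lemma 2.** *Let $D^{-2sp}\le\epsilon\le1$ and $1\le t\le\min\{D,\ (\epsilon G)^{2s+1}D^{-2s}\}$. Then for some even $K\in[2,p+2]$,*
$$t^{p-K}D^{-2sK}\le\epsilon\qquad\text{and}\qquad t^{p-K}D^{K-1}\le G^{\Lambda/2-1}.$$

**Proof:** The first inequality holds for every $K\ge p$. Take the least even $K\ge2$ for which it holds. The reverse inequality then holds for $K-2$. This is true also when $K=2$, because $t^p\ge1\ge\epsilon$. Put
$$y=\log_Gt,\quad\delta=\log_GD,\quad g=\frac{y+2s\delta}{2s+1},\quad\eta=g-y,\quad\kappa=(K-2)(2s+1).$$
The assumptions give $0\le\eta\le g\le1+\log_G\epsilon\le1$. The reverse inequality gives $py-\kappa g\ge\log_G\epsilon\ge g-1$. So $(g,\eta)$ lies in the polygon
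$$0\le\eta\le g\le1,\qquad(\kappa+1-p)g+p\eta\le1 .$$
We must show that
$$(p-K)y+(K-1)\delta=(p-1)g-p\eta+\frac{\kappa+4s+1}{2s}\,\eta$$
is at most $\Lambda/2-1$. This function is linear, so it suffices to check the vertices.

- If $\eta=0$, the value is at most $p-1$.
- If $\eta=g$, then $g\le1/(\kappa+1)$, and the value is at most $\frac{\kappa+2s+1}{2s(\kappa+1)}\le1+\frac1{2s}$.
- The only other possible vertex is $g=1$, $\eta=1-\kappa/p$. It requires $\kappa\le p$, so $\kappa\in\mathcal K$. The value there is half the bracket in (1), minus one.

In each case the value is at most $\Lambda/2-1$. ∎

### 6.4 Estimation at a fixed level

Let $f$ belong to one of the classes in Theorem 3, so that $\|d_j\|_\infty\le C_0L2^{-js}$. Call $J\in[j_1,j_2]$ *regular* if, for all $J\le j\le j^*$ and all even $K$ with $2\le K\le\lambda^2$,
$$\|d_j\|_\infty\le2C_1\lambda\nu_j,\qquad\mu_{jK}\le a_{Jj}^K+2t_{jK}.\tag{11}$$
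This is a deterministic property of $f$.

Fix a regular $J$, and use the notation of Step 2 of the algorithm. Put
$$b_i=d_j/\nu_J,\qquad h=\sum_ib_i,\qquad q_J(z)=\int_0^1g_x(z-h(x))\,dx .$$

**Proposition 1.** $[E_f\|\hat q_J-q_J\|_*^2]^{1/2}\preceq\epsilon$.

For the proof, let $D_i=2^{i/2}$. The definitions of $\rho_N$, $j_2$ and $j^*$ give
$$2^{-J/2}=\epsilon G^{1-\Lambda/2},\qquad1\le1/\epsilon\le CG,\qquad D_i2^{-J/2}\le\frac{C2^{j^*/2}}{N\nu_J^2}\le C\epsilon^2.\tag{12}$$
We also have $i\le2\lambda^2$ and
$$K_i\le2+\frac{\log_2(1/\epsilon)}{s_1i}\le\frac{C'\lambda^2}{i},\qquad C'=4+2/s_1 .\tag{13}$$
In particular $K_i\le\lambda^2$ once $i_0\ge C'$. Define
$$A_i=\frac{\sqrt{K_i}}{i^2},\qquad u(x)=\max_i\Big(\frac{|b_i(x)|}{A_i}\Big)^{K_i},\qquad S=\sum_{k\ge0}\frac{(\sum_iA_i)^k}{\sqrt{k!}},$$
$$R_i=\Big(\frac{C_3i^2\lambda^2}{K_i}\Big)^{K_i},\qquad T=2^{-J/2}\max_iR_iD_i^{K_i-1}.$$
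Here $C_3$ is large and depends only on $C_1,C_2,r$. No constant which is raised to a power $K_i$ or $k_i$ below depends on $i_0$.

**Lemma 3.** *There is $c_2>0$ such that, for large $i_0$,*
$$T\preceq\epsilon^{1+c_2},\qquad\int u\preceq\epsilon^{1+c_2},\qquad S\le C\epsilon^{-c_2}.$$

**Proof:** Let $s_2=(s+s_1)/2$ and $c_2=\min(1,\ c_1/2,\ s_2/s_1-1)$.

If $K_i=2$, then $R_i\preceq1$, and (12) shows that the corresponding term of $T$ is $\preceq\epsilon^2$.

Suppose $K_i\ge4$. Minimality of $K_i$ gives $D_i^{K_i-2}<\epsilon^{-1/(2s_1)}$. Since $K_i-1\le\frac32(K_i-2)$, we get $D_i^{K_i-1}\le CG^{3/(4s_1)}$. The function $K\mapsto(a/K)^K$ increases for $K\le a/e$, so (13) gives
$$R_i\le N^{C'\log(C_3i^3)/i}\le G^{c_1/2}$$
for large $i_0$. By (12) and $\Lambda/2-1\ge1+1/(2s)$, the term is at most $C\epsilon G^{-c_1/2}\le C\epsilon^{1+c_1/2}$. This proves the bound on $T$.

Next, (11) gives
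$$\int(b_i/A_i)^{K_i}\le(i^22^{-si})^{K_i}+CT .$$
For large $i_0$, the first term is at most $2^{-s_2iK_i}\le\epsilon^{s_2/s_1}$. Summation over $i$ bounds $\int u$.

Finally, $\sum A_i\le\sqrt{K_{i_0}}$, and $\sum_kt^k/\sqrt{k!}\le\sqrt2\,e^{t^2}$ by the Cauchy inequality. So $S\le\sqrt2\,e^{K_{i_0}}$, and (13) gives the last bound for large $i_0$. ∎

**Lemma 4.** $\int_{\{u>1\}}(1+|h|^p)\preceq\epsilon$.

**Proof:** The set $\{u>1\}$ has measure $\preceq\epsilon$, and there are $O(\log N)$ levels. So it suffices to bound $\int_{\{u>1\}}|b_i|^p$ for each $i$.

If $K_i\ge p$, then $|b_i|^p\le A_i^pu\le\lambda^pu$ on this set, and Lemma 3 applies.

If $K_i<p$, then $D_i^{-2sp}\le\epsilon$. Note that $2^{-Js}/\nu_J=(\epsilon G)^{2s+1}$. By (3) and (11), the function $\tilde b=|b_i|/(C\lambda)$ satisfies
$$\tilde b\le\min\{D_i,\ (\epsilon G)^{2s+1}D_i^{-2s}\}.$$
By (11) and (12), for even $K\in[2,p+2]$,
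$$\int\tilde b^K\preceq D_i^{-2sK}+\epsilon G^{1-\Lambda/2}D_i^{K-1}.$$
The Markov inequality and Lemma 2 now give $t^p\,\mathrm{mes}\{\tilde b\ge t\}\preceq\epsilon$ for every $t\ge1$. Summing over the $O(\log N)$ relevant dyadic values of $t$, we get $\int_{\{\tilde b\ge1\}}\tilde b^p\preceq\epsilon$. The rest of $\{u>1\}$ contributes to $\int\tilde b^p$ at most its measure. ∎

**Proof of Proposition 1:** On $\{u\le1\}$ we have $|h|\le\sum A_i\le\lambda$. With Lemma 4, this gives $\|q_J\|_*\preceq1$. The truncation in Step 2 therefore does not increase the error, and we may study (6) itself.

Cramér's inequality $|\mathrm{He}_k(z)|\le1.09\sqrt{k!}\,e^{z^2/4}$ gives
$$|c_k(x,z)|\le\gamma(z)/\sqrt{k!},\qquad\gamma(z)=e^{-z^2/(4r^2)}.$$
By the multinomial formula,
$$\sum_{\mathbf k}\frac{|\mathbf k|!}{\mathbf k!}\,\sup_x|c_{|\mathbf k|}(x,z)|\,A^{\mathbf k}\le S\gamma(z).\tag{14}$$

*Bias.* We have
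$$g_x(z-h(x))=\sum_{\mathbf k}\frac{|\mathbf k|!}{\mathbf k!}\,c_{|\mathbf k|}(x,z)\,b^{\mathbf k}(x),\qquad|b^{\mathbf k}|\le A^{\mathbf k}u^{[\mathbf k]} .$$
By (4) and independence of the levels, $E\hat q_J$ is the integral of the terms with $[\mathbf k]<1$.

Where $u\le1$, the omitted terms have absolute sum at most $uS\gamma(z)$. Where $u>1$, the retained terms obey the same bound, and $\|g_x(\cdot-h)\|_*\le C(1+|h|^p)$. Lemmas 3 and 4 give
$$\|E\hat q_J-q_J\|_*\le CS\int u+C\int_{\{u>1\}}(1+|h|^p)\preceq\epsilon .$$

*Variance.* Fix $\mathbf k$ with $[\mathbf k]<1$ and a deterministic function $|c(x)|\le1$. Let $\tilde H_i(x)$ be the $i$-th factor of the product in (6), and let $X=\int c\prod_i\tilde H_i$. Then $X-EX=\sum_lX_l$, where
$$X_l=\int c\,\prod_{i<l}\tilde H_i\cdot(\tilde H_l-b_l^{k_l})\cdot\prod_{i>l}b_i^{k_i}.$$
The level with index $l$ has $2^{J-i_0}D_l^2$ cells. Conditionally on the other levels, their contributions to $X_l$ are independent and centered. The Cauchy inequality within each cell gives
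$$EX_l^2\le C2^{-J}D_l^{-2}\int\prod_{i\le l}E\tilde H_i^2\prod_{i>l}b_i^{2k_i}.$$

Put $U_i=R_iD_i^{K_i}\ge1$. By (4), (11) and $K_i\le\lambda^2$,
$$E\tilde H_i^2\le(C_3\lambda D_i)^{2k_i}\le A_i^{2k_i}U_i^{2k_i/K_i},\qquad b_i^{2k_i}\le(C_3\lambda D_i|b_i|)^{k_i}\le A_i^{2k_i}(U_iu)^{k_i/K_i}.$$
Since $\sum k_i/K_i<1$, it follows that
$$EX_l^2\le CA^{2\mathbf k}\,2^{-J}D_l^{-2}\max\Big(\max_{i\le l}U_i^2,\ \max_iU_i\Big)\int(1+u).$$
For $i\le l$ we have $2^{-J/2}U_i/D_l\le T$. For every $i$ we have $2^{-J/2}U_i^{1/2}\le T$, because $K_i/2\le K_i-1$. Hence $(\mathrm{Var}\,X)^{1/2}\preceq A^{\mathbf k}T$.

The Minkowski inequality in $\mathbf k$ and $z$, together with (14) and Lemma 3, gives
$$[E\|\hat q_J-E\hat q_J\|_*^2]^{1/2}\preceq ST\preceq\epsilon .\qquad∎$$

### 6.5 Proof of Theorem 3

We have $\hat m_N\le N$ and $Em_N^4\le\sum_{J\le j_2}E\|\hat f_J-f\|_p^4\preceq1$. By Lemma 1, the contribution of $\Omega^c$ to (7) and (8) is negligible. We now work on $\Omega$.

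**Proof of (7).** Let $J'$ be the least $J\ge j_0$ with $C_0L'2^{-Js'}\le2^{-si_0}\nu_J$. Then $J'\le j_2$. By (3), $\|d_j\|_\infty\le a_{J'j}$ for all $j\ge J'$. So $J'$ is accepted, $\hat J\le J'$, and $\hat J$ is accepted as well. By (5),
$$\|\hat f_N-\hat f_J\|_p\le C_1\sum_{j<J}\nu_j\le C\nu_J\qquad\text{for }\hat J\le J\le j_2.\tag{15}$$
Since $E\|\hat f_{J'}-f\|_p^2\le C\nu_{J'}^2$, the risk of $\hat f_N$ is at most $C\nu_{J'}$. This is (7).

**Proof of (8).** The numbers $a_{Jj}$ increase with $J$, so $\tilde J$ is accepted. By Lemma 1 it is regular. By (15), $\|\hat f_N-\hat f_{\tilde J}\|_p\le C\rho_N$.

Fix a regular $J$, and put
$$e_J=\nu_Jh-(\hat f_J-\Pi_Jf),\qquad\hat m_J=\nu_J\Big(\int|z|^p\hat q_J\Big)_+^{1/p},\qquad M_J=\nu_J\Big(\int|z|^pq_J\Big)^{1/p}.$$
We compare these quantities in three steps.

First, the levels above $j^*$ contribute
$$\|f-\hat f_J-e_J\|_\infty\le C2^{-j^*s}\le C\rho_N .\tag{16}$$

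Second, $M_J^p=E\|e_J\|_p^p$. By (10) and Gaussian concentration,
$$[E(\|e_J\|_p-M_J)^2]^{1/2}\le C\nu_J2^{-J/\bar p}\le Cn^{-s-1/\bar p}\le C\rho_N .$$

Third, $\int|z|^pq_J\ge E|Z|^p$, and $|a_+^{1/p}-b^{1/p}|\le|a-b|\,b^{1/p-1}$ for $b>0$. Proposition 1 therefore gives
$$[E(\hat m_J-M_J)^2]^{1/2}\preceq\nu_J\epsilon=\rho_N .$$

On $\Omega$,
$$(\hat m_N-m_N)^2\le C\rho_N^2+2\sum_{J\text{ regular}}\big(\hat m_J-\|\hat f_J-f\|_p\big)^2 .$$
The sum runs over a deterministic set of $O(\log N)$ levels. Taking expectations gives (8). ∎

### 6.6 Proof of Theorem 4

For $p=1$ we have $\rho_N=N^{-2s/(4s+1)}$. As in the preceding proof, (15) and (16) reduce the problem to the function $e_J$ at a fixed regular level. For all $w\in\mathcal W$,
$$\Big|\int w(\nu_Jz)\,\hat q_J(z)\,dz-E\int_0^1w(e_J)\Big|\le\nu_J\|\hat q_J-q_J\|_* ,$$
and the right-hand side is controlled by Proposition 1.

Let $F(t)=\mathrm{mes}\{x:e_J(x)\le t\}$. Then
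$$\sup_{w\in\mathcal W}\Big|\int_0^1w(e_J)-E\int_0^1w(e_J)\Big|\le\int|F(t)-EF(t)|\,dt .$$
The variable $F(t)$ is an average of $2^J$ independent variables in $[0,1]$. Hence $\mathrm{Var}\,F(t)\le2^{-J}Q(t)$, where $Q(t)=E\,\mathrm{mes}\{|e_J|\ge|t|\}$.

By (11) with $K=2$ and by (12), $\|h\|_2\preceq1$. So $Q(t)\preceq\min(1,\nu_J^2/t^2)$. Since $\|\nu_Jh\|_\infty\le C$, the function $Q$ has a Gaussian tail of scale $O(\nu_J)$ beyond a constant. Thus $\int\sqrt{Q}\preceq\nu_J$.

By the Minkowski inequality, the root mean square of $\int|F-EF|$ is $\preceq2^{-J/2}\nu_J=N^{-1/2}\le\rho_N$. ∎
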